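# Order-Optimal Trade-off Between Subpacketization and Excess Delay in Stochastic Shared-Cache Networks with Uncoded Placement and Bounded Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a broadcast link with $K$ users, each attached at random to one of $\Lambda$ caches. Together the caches hold $t$ copies of a library of $N\ge K$ files, for an integer $t<\Lambda/2$. Malik, Serbetci and Elia left open how the number $S$ of subpackets trades against the delay of this network. We treat this question for bounded $t$, uncoded placements that handle all files alike, and arbitrary zero-error delivery.

For every $S$, we show that the least excess over the ideal delay is, up to a factor, an explicit rounding term plus an explicit fluctuation term. The factor depends only on $t$ if no cache has probability above $(t+2)^{-2}$. For placements that store each subpacket exactly $t$ times, all positive probabilities are allowed, and the factor also depends on the probability outside the $2t$ busiest caches.

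For typical probabilities within a factor of two of each other, with $\Lambda$ large, $K\ge\Lambda$ and $\binom{\Lambda}{t}\le S\le e^{\Lambda/1024}$, the optimal relative excess is $\Theta\big(\sqrt{\Lambda/K}+\binom{\Lambda}{t}/S\big)$. The earlier proposal of adding virtual users attains only the $t$-th root of the second term.

## I. Introduction

Coded caching [1] uses the storage of the receivers to make one transmission useful to many of them. With uncoded placement and at least as many files as users, the scheme of [1] has the least possible delay [2], [3]. It requires each file to be cut into very many subpackets, so it matters how much delay is lost when fewer are available.

### A. Shared caches and subpacketization

In a shared-cache network, all the users of a cell read the same cache. The work in [4] found the optimal delay for uncoded placements that ignore the cell populations, and [5] studied random populations. For known populations, [6] reduced the delay by giving more storage to busier caches. The work in [7] proved this scheme optimal among regular uncoded placements and examined its robustness to random association.

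Our starting point is the work of Malik, Serbetci and Elia [8]. They size the caches by the expected populations, and they divide the subpacketization of [6] by $\alpha^t$, where $\alpha$ is the greatest common divisor of these populations. They observe that virtual users can raise $\alpha$ at some cost in delay, and they leave the resulting trade-off open [8, Remark 1].

Existing converses do not settle it. The subpacketization bounds of [9], [10] restrict the delivery to clique covers. The work in [11] treats equal caches at exactly the optimal delay. The fixed-subpacketization bound of [12], like the converses of [2], [7], is obtained by ordering the caches. Remark 2 shows that such *acyclic* bounds can miss almost all of the excess delay.

In this work we give an achievable delay and a converse whose excesses match up to constant factors, for every subpacketization, under the conditions of Theorems 1 and 2. The scheme is a simple rounding. The main contribution is the converse, which shows that no delivery, linear or not, can avoid a fixed fraction of the cost of zero-padding unequal messages.

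The proof adapts Razborov's induction on random functions [13]. The constant-rate secret sharing of [14] suggested that this could be done without a loss growing with $\Lambda$. We also use the sampling argument of [15], the weighting of orders from [7], and canonical paths [16].

### B. Notations

We write $[z]=\{1,\dots,z\}$, $y_+=\max(y,0)$, and $\|y\|$ for the distance from $y$ to the nearest integer. The family of $r$-subsets of $A$ is $\mathcal X_r^A$, and $\mathcal X_r=\mathcal X_r^{[\Lambda]}$. Complements $A^c$ are taken in $[\Lambda]$, and $A\pm i$ adds or removes one element. For a vector $\mathbf p$, let
$$p^A=\prod_{i\in A}p_i,\qquad p(A)=\sum_{i\in A}p_i,\qquad e_r(A)=\sum_{J\in\mathcal X_r^A}p^J,\qquad e_r=e_r([\Lambda]).$$
Throughout, $k=t+1$ and $n=\binom{\Lambda}{t}$.

## II. Network Setting

A base station (BS) holds $N\ge K$ independent, uniformly distributed files of unit size. The budget $t\ge1$ is an integer, and $\Lambda\ge2t+1$. Each user independently joins cache $i$ with probability $p_i$, where $p_1\ge\dots\ge p_\Lambda>0$. The population vector is $\mathbf V=[v_1,\dots,v_\Lambda]$, with mean $\bar{\mathbf V}=K\mathbf p$.

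The *placement* knows $\mathbf p$ but not $\mathbf V$. It cuts each file into $S$ equal subpackets, and stores the $s$-th subpacket of every file in the same set of caches. If $x_\tau$ is the fraction of a file stored in exactly the caches $\tau\subseteq[\Lambda]$, then
$$Sx_\tau\in\mathbb Z_{\ge0},\qquad\sum_\tau x_\tau=1,\qquad\sum_\tau|\tau|x_\tau\le t.\tag{1}$$
The individual cache sizes are otherwise free. A placement is *regular* if $x_\tau=0$ whenever $|\tau|\ne t$.

In the *delivery* phase, the BS learns the association and the requests. It broadcasts any function of the library from which each user, helped by its cache, recovers its file without error. Subpackets may be arbitrarily long, and the delivery may split or combine them in any way.

### A. Problem Definition

Let $T(\mathbf V)$ be the length of the broadcast for the worst requests, and let $\overline T=E[T(\mathbf V)]$. We denote by $\overline T^*(S)$ the infimum of $\overline T$ over all placements (1) and all deliveries. The infimum over regular placements is $\overline T_{\rm reg}(S)$.

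Our reference is the placement $\mu$ of [6], [8], which is supported on $\mathcal X_t$. The placement, its cache sizes, and its *ideal delay* at $\mathbf V=\bar{\mathbf V}$ are
$$\mu_\tau=\frac{p^\tau}{e_t},\qquad\gamma_i=\sum_{\tau\ni i}\mu_\tau,\qquad T_0=K\frac{e_{t+1}}{e_t}.\tag{2}$$
For integer $\bar{\mathbf V}$, the scheme of [8] realizes $\mu$ with $e_t\cdot(K/\alpha)^t$ subpackets.

A *virtual-user placement* chooses any positive integers $\hat v_1,\dots,\hat v_\Lambda$ and assigns $\hat v^\tau$ subpackets to each $\tau\in\mathcal X_t$. This class contains the placement of [8] with any number of virtual users. Let $\overline T_{\rm vu}(S)$ be the infimum of $\overline T$ over such placements with at most $S$ subpackets, under arbitrary delivery.

## III. Main Results

The results involve the rounding error of $\mu$, the fluctuation of the populations, and the probability outside the $2t$ busiest caches:
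$$\Delta_S=\frac1S\sum_{\tau\in\mathcal X_t}\|S\mu_\tau\|,\qquad\sigma=\sum_i(1-\gamma_i)\,E(v_i-\bar v_i)_+,\qquad\zeta=\sum_{i>2t}p_i.\tag{3}$$

**Theorem 1.** *In the setting of Section II, for every $\mathbf p$, $K$ and $S$,*
$$\frac{\zeta^{t+1}}{24(t+1)^3}\,(K\Delta_S+\sigma)\le\overline T_{\rm reg}(S)-T_0\le K\Delta_S+\sigma.\tag{4}$$

When no cache is dominant, regularity need not be assumed.

**Theorem 2.** *In the setting of Section II, if $p_1\le(t+2)^{-2}$, then for every $K$ and $S$,*
$$\frac{K\Delta_S+\sigma}{370(t+1)^5}\le\overline T^*(S)-T_0\le K\Delta_S+\sigma.\tag{5}$$

*Proof.* The upper bounds of both theorems are proved in Section IV, and the lower bounds in Section V. ∎

Since $\Delta_S\le n/(2S)$, an excess of at most $2\sigma$ is always achievable with $\lceil nK/(2\sigma)\rceil$ subpackets, whatever the arithmetic of $\bar{\mathbf V}$. The next theorem evaluates the trade-off for typical networks with many caches.

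**Theorem 3.** *Fix $t$ and let $\Lambda$ be sufficiently large. Let $\mathbf p$ be proportional to independent weights uniform on $[1,2]$. With probability at least $1-128e^{-\Lambda/1024}$, the following hold for all $K\ge\Lambda$ and all $S\le e^{\Lambda/1024}$:*
$$\frac{\overline T^*(S)}{T_0}-1=\Theta\left(\sqrt{\frac\Lambda K}+\min\Big\{1,\frac nS\Big\}\right),\tag{6}$$
$$\frac{\overline T_{\rm vu}(S)}{T_0}-1=\Theta\left(\sqrt{\frac\Lambda K}+\Big(\frac nS\Big)^{1/t}\right)\quad\text{if }S\ge n.\tag{7}$$
*The implied constants depend only on $t$.*

*Proof.* See Section VI-A. ∎

Suppose for instance that $K/\Lambda\to\infty$ with $K$ polynomial in $\Lambda$. Reaching the order of the excess that randomness already imposes then takes $\Theta(n\sqrt{K/\Lambda})$ subpackets. Virtual users take $\Theta(n(K/\Lambda)^{t/2})$. For integer expected populations of the same order and $\alpha=1$, the scheme of [8] uses $\Theta(n(K/\Lambda)^t)$.

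For a fixed network and very large $S$, some values of $S$ round unusually well, and the exponent changes.

**Theorem 4.** *Fix $t$ and $\Lambda\ge2t+1$. For Lebesgue-almost every $\mathbf p$, the least $S$ with $\overline T_{\rm reg}(S)\le T_0+2\sigma$ is*
$$K^{\frac12-\frac1{2n}+o(1)}\qquad\text{as }K\to\infty.$$
*The same holds for $\overline T^*(S)$, for almost every $\mathbf p$ with $p_1\le(t+2)^{-2}$.*

*Proof.* See Section VI-B. ∎

**Remark 1.** For a fixed association $\mathbf V=\bar{\mathbf V}$, Theorems 1 and 2 hold with $\sigma=0$, by the same proofs.

**Remark 2.** Acyclic bounds cannot give these results when $t\ge2$. Take $\mathbf V=\bar{\mathbf V}$ and draw the $S$ storage sets independently from $\mu$. For each order of the caches, the acyclic bound is an average of $S$ independent variables in $[0,K]$ with mean $T_0$. By Hoeffding's inequality and a union bound, some placement has all $\Lambda!$ bounds at most $T_0+K\sqrt{\Lambda\ln\Lambda/S}$. They therefore certify an excess of only $o(K)$ once $S\gg\Lambda\ln\Lambda$. For the probabilities of Theorem 3, $\Delta_S=\Theta(1)$ up to $S=n=\Theta(\Lambda^t)$, so the true excess remains $\Theta(K)$.

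**Remark 3.** The lower bounds of Theorems 1 and 2 also cover file-dependent placements if $N\ge K(tS+1)2^{\Lambda S}$. At least $N/(tS+1)$ files occupy at most $tS$ subpackets of storage each, so $K$ of them share a placement that satisfies (1). The converse needs requests for these files only.

## IV. Placement and Delivery

This section proves the upper bounds in (4) and (5). For any placement and any $i\in Q\subseteq[\Lambda]$, let $W_{i,Q}$ collect the parts of the files requested at cache $i$ that are stored exactly at $Q-i$. Its size, and the total variation distance from $x$ to $\mu$, are
$$a_{i,Q}=v_i\,x_{Q-i},\qquad d=\sum_\tau(x_\tau-\mu_\tau)_+=\sum_\tau(\mu_\tau-x_\tau)_+.\tag{8}$$

### A. Content Placement

For each $\tau\in\mathcal X_t$, round $S\mu_\tau$ to a nearest integer. The total differs from $S$ by at most $S\Delta_S$. Correct it one unit at a time, removing units only from positive entries, and store the resulting number of subpackets at $\tau$. This placement is regular, and $\sum_\tau|x_\tau-\mu_\tau|\le2\Delta_S$. Hence $d\le\Delta_S$.

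### B. Content Delivery

Consider any regular placement. For each $Q\in\mathcal X_k$, the BS pads the messages $W_{i,Q}$, $i\in Q$, to a common length and sends their XOR. Cache $i$ holds every term except $W_{i,Q}$, so all users decode. The delay is $\sum_Q\max_{i\in Q}a_{i,Q}$.

Since $\bar v_i\mu_{Q-i}=Kp^Q/e_t$, we have
$$a_{i,Q}\le\frac{Kp^Q}{e_t}+(v_i-\bar v_i)_+\,\mu_{Q-i}+v_i\,(x_{Q-i}-\mu_{Q-i})_+.$$
Bound the maximum over $i$ of the last two terms by their sum over $i$. Summing over $Q$ and averaging gives
$$\overline T\le T_0+\sigma+Kd.\tag{9}$$
With $d\le\Delta_S$, this proves both upper bounds.

**Example.** Let $t=2$ and $\mathbf V=\bar{\mathbf V}=[7,6,5,4,3]$, so that $\alpha=1$. The scheme of [8] uses 245 subpackets and has delay $1175/245\approx4.80$. With $S=35$, the pairs of caches receive $6,5,4,3,4,3,3,3,2,2$ subpackets in lexicographic order. The ten XORs have lengths $30,24,21,21,15,14,18,15,12,10$ subpackets, for a delay of $180/35\approx5.14$.

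## V. Converse

Fix any placement (1) and any delivery. Let
$$\delta=\overline T-T_0,\qquad\eta=\sum_{|\tau|\ne t}x_\tau.$$
Counting each $(r+1)$-set once for each of its elements gives
$$(r+1)\,e_{r+1}(A)=\sum_{J\in\mathcal X_r^A}p^J\,p(A\setminus J).\tag{10}$$
In particular $e_t\le1/t!$, and
$$(r+1)\,e_{r+1}(A)\ge\zeta\,e_r(A)\qquad\text{if }|A^c|+r\le2t.\tag{11}$$

### A. An Entropy Function

Fix $\mathbf V$ and distinct requests, so that the messages $W_{i,Q}$ are disjoint parts of the library. Let $X$ be the broadcast. For a family $\mathcal D$ of nonempty sets of caches, let $\overline W_{\mathcal D}$ be the library with all $W_{i,Q}$, $i\in Q\in\mathcal D$, removed. Define, in units of files,
$$\rho(\mathcal D)=H(X\mid\overline W_{\mathcal D}),\qquad\mathcal D^{-i}=\{Q\in\mathcal D:i\notin Q\}.$$

**Lemma 1.** *The function $\rho$ is submodular, $\rho(\emptyset)=0$, and $0\le\rho\le T(\mathbf V)$. Moreover,*
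$$\rho(\mathcal D)-\rho(\mathcal D^{-i})\ge\sum_{Q\in\mathcal D:\,i\in Q}a_{i,Q}.\tag{12}$$

*Proof.* Write $\rho(\mathcal D)=H(X,\overline W_{\mathcal D})-H(\overline W_{\mathcal D})$. The first term is submodular, and the second is modular by independence. Also, $X$ is a function of the library, of length at most $T(\mathbf V)$.

Consider the sets $Q\in\mathcal D$ that contain $i$. Let $U$ collect their messages $W_{i,Q}$, and let $U'$ collect their other messages. The pair $(U',\overline W_{\mathcal D})$ contains all of cache $i$, so together with $X$ it determines $U$. The left side of (12) is therefore
$$I(X;U,U'\mid\overline W_{\mathcal D})\ge I(X;U\mid U',\overline W_{\mathcal D})=H(U).\qquad∎$$

Let $\pi$ be an order of a set $R\subseteq[\Lambda]$. Put $b^\pi(Q)=a_{i,Q}$ for the first element $i$ of $Q\cap R$, and put $b^\pi(Q)=0$ if there is none. Applying (12) along $\pi$ gives the acyclic bound
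$$\sum_{Q\in\mathcal D}b^\pi(Q)\le\rho(\mathcal D)\qquad\text{for all }\mathcal D.\tag{13}$$
Let $b^R$ be the average of $b^\pi$ over all orders of $R$. It also satisfies (13). When $Q$ meets $R$, $b^R(Q)$ is the mean of $a_{i,Q}$ over $i\in Q\cap R$.

### B. Beyond the Acyclic Bound

In (13), one order selects the counted message in all sets $Q$ at once. We now gain some freedom to select separately in each $Q$.

Restrict $\rho$ to subfamilies of $\Omega=\mathcal X_k$. Its Lovász extension to functions $\phi:\Omega\to\mathbb R$ is defined by
$$\hat\rho(\phi)=\int_0^\infty\rho(\{\phi>z\})\,dz\quad(\phi\ge0),\qquad\hat\rho(\phi+c)=\hat\rho(\phi)+c\,\rho(\Omega)\quad(c\in\mathbb R).$$
Write $\vee$ and $\wedge$ for pointwise maximum and minimum. We use three properties.

* (P1) $\hat\rho$ is convex and positively homogeneous, hence subadditive.
* (P2) $\hat\rho(\phi\vee\phi')+\hat\rho(\phi\wedge\phi')\le\hat\rho(\phi)+\hat\rho(\phi')$.
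* (P3) If $b$ satisfies (13) and $\phi\ge0$, then $\langle b,\phi\rangle:=\sum_{Q\in\Omega}b(Q)\phi(Q)\le\hat\rho(\phi)$.

Property (P1) is Lovász's theorem for submodular functions [17]. The other two follow by integrating over level sets.

Let $\chi_R(Q)=|Q\cap R|$ and $\chi_i=\chi_{\{i\}}$.

**Lemma 2.** *If $\psi:\Omega\to\{0,1\}$ depends on $Q$ only through $Q\cap R$, then*
$$\hat\rho\big(\tfrac12\psi-\chi_R\big)+\hat\rho\big(-\tfrac12\psi-\chi_R\big)\le2\sum_{i\in R}\hat\rho(-\chi_i).\tag{14}$$

*Proof.* Give each subset of $R$ an independent uniform label in $\{\pm\frac12\}$, and let $\xi_R(Q)$ be the label of $Q\cap R$. We first show by induction on $R$ that
$$F(R):=E\,\hat\rho(\xi_R-\chi_R)\le\sum_{i\in R}\hat\rho(-\chi_i).$$
We have $F(\emptyset)=0$. For $i\notin R$, take independent copies $\xi,\xi'$ of $\xi_R$, and set
$$\phi=\xi-\chi_R,\qquad\phi'=\xi'-\chi_R+1-2\chi_i.$$
Since $|\xi-\xi'|\le1$, we have $\phi'\ge\phi$ where $i\notin Q$, and $\phi'\le\phi$ where $i\in Q$. Consequently,
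$$\phi\wedge\phi'=(1-\chi_i)\xi+\chi_i\xi'-\chi_{R+i},\qquad(\phi\vee\phi')-1=(1-\chi_i)\xi'+\chi_i\xi-\chi_{R+i}.$$
Both functions have the law of $\xi_{R+i}-\chi_{R+i}$. By (P2) and then (P1),
$$2F(R+i)+\rho(\Omega)\le E\hat\rho(\phi)+E\hat\rho(\phi')\le2F(R)+\rho(\Omega)+2\hat\rho(-\chi_i).$$
This completes the induction.

Now let $\xi=\xi_R$ and $\tilde\xi=(1-2\psi)\xi$. These have the same law, because $\psi$ depends only on $Q\cap R$. Moreover, $E[\xi\vee\tilde\xi]=\psi/2$ and $E[\xi\wedge\tilde\xi]=-\psi/2$. By Jensen's inequality and (P2), the left side of (14) is at most
$$E\hat\rho\big((\xi\vee\tilde\xi)-\chi_R\big)+E\hat\rho\big((\xi\wedge\tilde\xi)-\chi_R\big)\le2F(R).\qquad∎$$

For $Q\in\Omega$, let $\bar a_Q=\frac1k\sum_{i\in Q}a_{i,Q}$. Define the *imbalance*
$$g_Q=\frac1k\sum_{i\in Q}(a_{i,Q}-\bar a_Q)_+=\frac1{2k}\sum_{i\in Q}|a_{i,Q}-\bar a_Q|.$$

**Lemma 3.** *For every $\mathbf V$ and every $R\subseteq[\Lambda]$,*
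$$T(\mathbf V)\ge\sum_{Q\in\Omega}b^R(Q)+\frac1{4k+1}\sum_{Q\in\mathcal X_k^R}g_Q.\tag{15}$$

*Proof.* By (12), $\hat\rho(-\chi_i)=\rho(\Omega^{-i})-\rho(\Omega)\le-\sum_{Q\in\Omega:\,i\in Q}a_{i,Q}$. Hence the right side of (14) is at most $-2\langle b^R,\chi_R\rangle$.

For an order $\pi$ of $R$, let $\psi(Q)=1$ exactly when $Q\subseteq R$ and $b^\pi(Q)>\bar a_Q$. This depends only on $Q\cap R$, since $Q\subseteq R$ is equivalent to $|Q\cap R|=k$. Apply (P3) to two nonnegative functions, and then use (14):
$$\Big\langle b^\pi,\,k-\chi_R+\frac\psi2\Big\rangle+\Big\langle b^R,\,k-\chi_R+\frac{1-\psi}2\Big\rangle\le\Big(2k+\frac12\Big)T(\mathbf V)-2\langle b^R,\chi_R\rangle.$$
Averaged over $\pi$, the left side equals
$$\Big(2k+\frac12\Big)\langle b^R,1\rangle-2\langle b^R,\chi_R\rangle+\frac12E_\pi\langle b^\pi-b^R,\psi\rangle.$$
The last expectation is $\sum_{Q\in\mathcal X_k^R}g_Q$. Rearranging gives (15). ∎

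### C. Averaging

Draw $\omega$ from $\mu$, independently of $\mathbf V$, and take $R=\omega^c$. In $E\sum_Qb^R(Q)$, summed over all nonempty $Q$, the coefficient of $x_\tau$ is
$$c_\tau=\frac K{e_t}\sum_{\omega\in\mathcal X_t}\ \sum_{i\notin\tau\cup\omega}\frac{p^\omega p_i}{|\tau\setminus\omega|+1}.$$
Put $Y=\omega+i$. Then $\tau\setminus\omega=\tau\setminus Y$, and each $Y\in\mathcal X_k$ arises $|Y\setminus\tau|$ times. Also $|Y\setminus\tau|=|\tau\setminus Y|+1-(|\tau|-t)$. Letting $Y$ be random with law $p^Y/e_k$, we get
$$c_\tau=T_0\left(1-(|\tau|-t)\,E\frac1{|\tau\setminus Y|+1}\right).\tag{16}$$
In particular $c_\tau=T_0$ for $|\tau|=t$, which recovers the converse of [7].

Let $G(\mathbf V)=\sum_{Q\in\Omega}g_Q$ and $\overline G=E\,G(\mathbf V)$. For $Q\in\Omega$, repeated use of (11) gives $e_t(Q^c)\ge\zeta^t/t!$. Hence $P(Q\subseteq R)=e_t(Q^c)/e_t\ge\zeta^t$. Averaging (15) now gives $\overline T\ge(1-\eta)T_0+\zeta^t\overline G/(4k+1)$, that is,
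$$\overline G\le(4k+1)\,\zeta^{-t}\,(\delta+\eta T_0).\tag{17}$$

### D. What the Imbalance Controls

For fixed $x$, the function $G$ is a seminorm on $\mathbb R^\Lambda$, so $G(\bar{\mathbf V})\le\overline G$. Summing over ordered pairs and using the triangle inequality, we obtain
$$\Gamma:=\sum_{Q\in\Omega}\ \sum_{i\ne j\in Q}|p_ix_{Q-i}-p_jx_{Q-j}|\le\frac{4kt}K\,G(\bar{\mathbf V})\le\frac{4kt}K\,\overline G.\tag{18}$$

**Lemma 4.** *We have $d\le\eta+\Gamma/(2\zeta)$.*

*Proof.* Let $f(\tau)=x_\tau/\mu_\tau$ on $\mathcal X_t$, and draw $\tau,\omega$ independently from $\mu$. Since $Ef(\omega)=1-\eta$,
$$d=E(1-f(\tau))_+\le\eta+E(f(\omega)-f(\tau))_+=\eta+\tfrac12E|f(\tau)-f(\omega)|.$$

Let $m=|\tau\setminus\omega|$. List $\tau\setminus\omega$ as $j_1,\dots,j_m$ and $\omega\setminus\tau$ as $i_1,\dots,i_m$, in independent uniform orders. Walk from $\tau$ to $\omega$ by replacing $j_l$ with $i_l$ at step $l$.

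The product $\mu_\tau\mu_\omega$ depends only on $\tau\cap\omega$ and $\tau\cup\omega$. The joint law is therefore invariant under swapping the entries of a pair $(j_l,i_l)$ and under permuting the pairs. So, given $m$, every step of the walk has the law of the first step. It follows that
$$E|f(\tau)-f(\omega)|\le E\Bigg[\frac1m\sum_{j\in\tau\setminus\omega}\ \sum_{i\in\omega\setminus\tau}|f(\tau)-f(\tau-j+i)|\Bigg],$$
where terms with $m=0$ are zero.

For fixed $\tau$ and $i\notin\tau$, (11) gives
$$E_\omega\frac{\mathbf 1[i\in\omega]}m\le\frac{p_i}{e_t}\sum_{m=1}^te_{t-m}(\tau)\frac{e_{m-1}(\tau^c)}m\le\frac{p_i}{\zeta e_t}\sum_{m=1}^te_{t-m}(\tau)\,e_m(\tau^c)\le\frac{p_i}\zeta.$$
With $Q=\tau+i$ we have $p_i\mu_\tau=p_j\mu_{Q-j}$, and so
$$p_i\mu_\tau\,|f(\tau)-f(\tau-j+i)|=|p_ix_{Q-i}-p_jx_{Q-j}|.$$
Summing over $\tau$, $i\notin\tau$ and $j\in\tau$ yields $E|f(\tau)-f(\omega)|\le\Gamma/\zeta$. ∎

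**Lemma 5.** *We have $\sigma\le Kd+4k\overline G$.*

*Proof.* Let $\mathbf u=\mathbf V-\bar{\mathbf V}$. The seminorm property gives $E\,G(\mathbf u)\le2\overline G$. Under the multinomial law, $E[u_j\mid u_i]=-u_ip_j/(1-p_i)$ for $j\ne i$. Conditioning on $u_i$ therefore shows that, for $i\in Q$,
$$E\Big|u_ix_{Q-i}-\frac1k\sum_{j\in Q}u_jx_{Q-j}\Big|\ge\frac tk\,x_{Q-i}\,E|u_i|=\frac{2t}k\,x_{Q-i}\,E(u_i)_+.$$
We also have $\sum_{\tau\in\mathcal X_t:\,i\notin\tau}x_\tau\ge1-\gamma_i-d$ and $\sum_iE(u_i)_+\le K$. Summing over $i$ and $Q$ gives $2\overline G\ge\frac t{k^2}(\sigma-Kd)$. The claim follows from $k\le2t$. ∎

### E. Proof of Theorems 1 and 2

Since $Sx_\tau$ is an integer, $\Delta_S\le2d$. Lemmas 4 and 5 and (18) give
$$K\Delta_S+\sigma\le3Kd+4k\overline G\le3K\eta+(6kt+4k)\,\overline G/\zeta.$$
As $(6kt+4k)(4k+1)\le24k^3$, (17) yields
$$K\Delta_S+\sigma\le3K\eta+24k^3\zeta^{-k}(\delta+\eta T_0).\tag{19}$$
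A regular placement has $\eta=0$, so Theorem 1 follows.

For Theorem 2, assume $p_1\le(t+2)^{-2}$. It remains to bound $\eta$. By (10), for $r\le t$,
$$\frac{p_1e_r}{e_{r+1}}\le\frac{kp_1}{1-tp_1}\le\frac1{k+1}.$$
The set $Y$ in (16) thus satisfies $P(J\subseteq Y)\le p_1^{|J|}e_{k-|J|}/e_k\le(k+1)^{-|J|}$ whenever $|J|\le k$.

If $|\tau|>t$, choose a $k$-subset $\tau_0$ of $\tau$. Expanding the product below and using this estimate gives
$$E\frac1{|\tau\setminus Y|+1}\le\int_0^1E\prod_{i\in\tau_0}\big(z+(1-z)\mathbf 1[i\in Y]\big)\,dz\le\int_0^1\Big(z+\frac{1-z}{k+1}\Big)^kdz\le\frac1k.$$
If $|\tau|<t$, the same expectation is at least $1/t$.

Let $h_+=\sum_\tau x_\tau(|\tau|-t)_+$ and $h_-=\sum_\tau x_\tau(t-|\tau|)_+$. The budget in (1) gives $h_+\le h_-$, and hence $\eta\le2h_-$. By (13) and (16),
$$\overline T\ge\sum_\tau x_\tau c_\tau\ge T_0\Big(1+\frac{h_-}t-\frac{h_+}k\Big)\ge T_0\Big(1+\frac\eta{2kt}\Big).$$
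Thus $\eta T_0\le2kt\,\delta$. Also $T_0\ge\zeta K/k$ by (11). The right side of (19) is therefore at most
$$(6k^3+48k^5)\,\zeta^{-k}\delta\le50k^5\zeta^{-k}\delta.$$
Finally, $\zeta\ge1-2tp_1$ gives $\zeta^{-1}\le1+2/k$, so $\zeta^{-k}\le\exp(2)<7.4$. This proves Theorem 2. ∎

## VI. Evaluation of the Trade-off

### A. Many Caches: Proof of Theorem 3

Let $w_1,\dots,w_\Lambda$ be the weights and $\beta_0=e^{\Lambda/1024}$. We first show that, with the stated probability,
$$\sum_{i\notin J}\|\beta w_i\|\ge\frac\Lambda{64}\min\{1,\beta\}\qquad\text{for all }J\in\mathcal X_{t-1},\ 0<\beta\le\beta_0.\tag{20}$$
For $\beta\le1/4$ this follows from $\|\beta w_i\|\ge\beta$.

The mean of $\|y\|$ over an interval of length $\ell\le1$ is at least $\ell/4$, and a longer interval splits into pieces of length in $[\frac12,1]$. Hence $E\|\beta w_i\|\ge1/16$ for $\beta\ge1/4$. By Hoeffding's inequality, $\frac1\Lambda\sum_i\|\beta w_i\|\ge3/64$ except with probability at most $e^{-\Lambda/512}$.

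Take a union bound over the at most $128\beta_0$ multiples of $1/128$ in $[\frac14,\beta_0]$. The empirical mean is 2-Lipschitz in $\beta$, so it is at least $1/32$ on the whole interval. Omitting $J$ lowers the sum by at most $t/2\le\Lambda/64$. This proves (20), which we now assume.

All $p_i$ lie in $[\frac1{2\Lambda},\frac2\Lambda]$. For large $\Lambda$, Theorem 2 applies, $\zeta\ge\frac12$, $\gamma_i\le\frac12$, and $T_0=\Theta(K)$. For $K\ge\Lambda$, each $v_i$ has variance $\Theta(K/\Lambda)$ and fourth central moment $O(K^2/\Lambda^2)$. Hölder's inequality then gives $E|v_i-\bar v_i|=\Theta(\sqrt{K/\Lambda})$, so $\sigma=\Theta(\sqrt{K\Lambda})$.

*All placements.* For $J\in\mathcal X_{t-1}$ and $i\notin J$, write $S\mu_{J+i}=\beta_Jw_i$. The factor $\beta_J$ does not depend on $i$, and $2^{-t}S/n\le\beta_J\le S\le\beta_0$. By (20) and $\Lambda\binom\Lambda{t-1}\ge tn$,
$$tS\Delta_S=\sum_{J}\sum_{i\notin J}\|\beta_Jw_i\|\ge\frac{tn}{64}\min\{1,2^{-t}S/n\}.$$
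Conversely, $\|y\|\le\min\{y,\frac12\}$ for $y\ge0$. Hence $\Delta_S=\Theta(\min\{1,n/S\})$, and (5) gives (6).

*Virtual users, lower bound.* Take a virtual-user placement with $\hat S=\sum_\tau\hat v^\tau\le S$ subpackets. Writing $Q=J+i+j$ in (18) gives
$$\Gamma=\frac1{\hat S}\sum_{J\in\mathcal X_{t-1}}\hat v^J\sum_{j\notin J}p_j\sum_{i\notin J}\Big|\frac{\hat v_j}{w_j}w_i-\hat v_i\Big|.$$
The $\hat v_i$ are integers and $\frac12\le\hat v_j/w_j\le S$, so by (20) the innermost sum is at least $\Lambda/128$. Maclaurin's inequality gives $\sum_J\hat v^J\ge\binom\Lambda{t-1}(\hat S/n)^{1-1/t}$. Therefore
$$\Gamma\ge\frac{\zeta t}{128}\Big(\frac nS\Big)^{1/t}.$$
The placement is regular, so (17) and (18) show that $\delta$ is at least a constant times $K\Gamma$. By Theorem 1, it is also at least a constant times $\sigma$.

*Virtual users, upper bound.* If $S\ge3^tn$, take $\beta=\frac13(S/n)^{1/t}\ge1$ and $\hat v_i=\lceil\beta w_i\rceil\le3\beta$. Then $\hat S\le S$ and $x_\tau\ge(1+1/\beta)^{-t}\mu_\tau$, so $d\le t/\beta$. If $n\le S<3^tn$, take all $\hat v_i=1$ and use $d\le1$. In both cases (9) gives the upper bound in (7). ∎

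### B. A Fixed Network: Proof of Theorem 4

We use the following theorem of Kleinbock and Margulis [18]. Let $f_1,\dots,f_r$ be real analytic on a connected open set, with $1,f_1,\dots,f_r$ linearly independent over $\mathbb R$. Then, at almost every point and for every $\theta>0$, there is $c>0$ such that $\max_l\|Sf_l\|\ge cS^{-1/r-\theta}$ for all integers $S\ge1$.

Apply it on the open simplex to the $r=n-1$ functions $\mu_\tau$ with $\tau\ne[t]$. By homogeneity, a linear relation among these functions and the constant $1$ gives a polynomial identity $\lambda_0e_t+\sum_{\tau\ne[t]}\lambda_\tau p^\tau=0$. The monomial $p^{[t]}$ forces $\lambda_0=0$, and then every $\lambda_\tau$ is zero. So the theorem applies.

Let $\epsilon(S)=\max_{\tau\ne[t]}\|S\mu_\tau\|$. Since $\sum_\tau S\mu_\tau$ is an integer,
$$\epsilon(S)\le S\Delta_S\le2n\,\epsilon(S).$$
By Dirichlet's theorem, for every $S$ there is $S'\le S$ with $\epsilon(S')\le S^{-1/r}$. For almost every $\mathbf p$, the Kleinbock–Margulis bound forces $S'=S^{1-o(1)}$. The two bounds together give
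$$\min_{S'\le S}\Delta_{S'}=S^{-n/(n-1)+o(1)}.$$

For fixed $\mathbf p$ we have $\sigma=\Theta(\sqrt K)$. By Theorem 1, an excess of at most $2\sigma$ is achieved if $K\Delta_S\le\sigma$, and it requires $K\Delta_S=O(\sigma)$. The least such $S$ is therefore $K^{(n-1)/(2n)+o(1)}$. Theorem 2 gives the statement for $\overline T^*$ in the same way. ∎

## VII. Conclusion

For bounded $t$ and file-symmetric uncoded placement, we determined the trade-off left open in [8] up to constant factors in the excess delay, under the conditions of Theorems 1 and 2. Rounding the subfile sizes and zero-padding the XORs is order-optimal against every zero-error delivery. For the typical networks of Theorem 3, adding virtual users is not order-optimal when $t\ge2$.

We have not optimized the dependence on $t$. The converse does not cover coded placements, file-dependent placements with libraries smaller than in Remark 3, or irregular placements when $p_1>(t+2)^{-2}$.
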